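# Monotone Allocation in Adversarial Bandits with Minimax Regret of $\Theta(\sqrt{kT})$ and its Application to Truthful Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit allocation rule is monotone if raising the bid of an arm never lowers its chance of being played, whatever the clicks are. Truthful pay-per-click auctions are built from such rules, and Slivkins (COLT 2011) asked what regret they can achieve against an adversary. For $k$ arms and $T$ rounds, the best known bound is $O(\sqrt{kT\log(2k)})$, whereas unconstrained algorithms achieve $\Theta(\sqrt{kT})$. We give a monotone rule with regret $O(\sqrt{kT})$ whenever $\mathrm{polylog}(T)\le k\le T/\mathrm{polylog}(T)$, which determines the minimax regret in this range. The rule verifies promising arms by sequential tests against a random sample of arms, and it lowers its exploration rate in a way that can only favor the arm that raised its bid. As an application, we obtain an ex-post truthful auction with minimax regret in the same range.

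## 1 Introduction

In a pay-per-click auction, $k$ advertisers (arms) submit bids $b\in[0,1]^k$ once, and an adversary fixes clicks $\rho_{t,j}\in[0,1]$ in advance. In each round $t\in[T]$, an *allocation rule* plays an arm $A_t$ and observes only $\rho_{t,A_t}$. Its regret is
$$\mathrm{Reg}_T=\max_{j}\sum_{t=1}^T b_j\rho_{t,j}-\mathbb E\Big[\sum_{t=1}^T b_{A_t}\rho_{t,A_t}\Big].$$
Truthful payments can exist only if the expected number of clicks of each arm is nondecreasing in its own bid [12]. Babaioff, Kleinberg and Slivkins [3] showed that this monotonicity also suffices, at an arbitrarily small loss in welfare. Slivkins [15] then posed the design of monotone rules with small regret as an open problem.

For adversarial clicks, the first bound was $O((k\log k)^{1/3}T^{2/3})$, obtained by separating exploration from exploitation [4]. It was recently improved to $O(\sqrt{kT\log(2k)})$ [16]. Without monotonicity, the minimax regret is $\Theta(\sqrt{kT})$ [1, 2]. This leaves the question of whether monotonicity has any cost beyond a constant factor.

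The remaining factor reflects a concrete obstacle. If $k$ tied arms are each sampled at rate $1/k$, the largest estimation error is of order $\sqrt{kT\log k}$. To avoid it, one samples the apparent winners more often. However, the bids decide which arms appear to be winning. A higher bid then changes the noise in the estimates of other arms, and this can turn against the bidder.

**Contributions.** We remove the logarithmic factor unless $k$ or $T/k$ is polylogarithmic in $T$.

**Theorem 1** (informal version of Theorem 8). *If $\mathrm{polylog}(T)\le k\le T/\mathrm{polylog}(T)$, the minimax regret of monotone allocation rules is $\Theta(\sqrt{kT})$.*

For large $T$, this covers $k=T^a$ for every fixed $a\in(0,1)$. We do not settle the two excluded ends of the range, and our exponent of $\log T$ is very large. Table 1 compares the bounds.

**Table 1.** Regret of monotone allocation rules.

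| Reference | Clicks | Arms | Regret |
|---|---|---|---|
| [4] | adversarial | any $k$ | $O((k\log k)^{1/3}T^{2/3})$ |
| [3] | stochastic | any $k$ | $\tilde O(\sqrt{kT})$ |
| Omar (2026), as reported in [16] | adversarial | $k=2$ | $O(\sqrt T)$ |
| [16] | adversarial | any $k$ | $O(\sqrt{kT\log(2k)})$ |
| **Ours (Theorem 8)** | adversarial | range of Theorem 1 | $O(\sqrt{kT})$ |
| Lower bound [1] | adversarial | $2\le k\le T$ | $\Omega(\sqrt{kT})$ |

The construction has three main parts.

1. Arms are tested against a small random sample of *reserved* arms. A reserved arm is played only in situations where the test outcomes are irrelevant.
2. The competition between arms restarts in each of polylogarithmically many blocks. The past matters only through which arms are closely observed, and this depends monotonically on the bids.
3. Exploration is reduced only after the rule has earned a surplus that pays for the less accurate tests that remain.

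## 2 Preliminaries

**Monotonicity.** A rule is *(ex-post) monotone* if $\Pr[A_t=i]$ is nondecreasing in $b_i$ for all $i$, $t$, $\rho$ and $b_{-i}$. The probability is over the rule's own randomness. This implies monotonicity of the expected number of clicks.

**Notation.** Let $x_+=\max\{x,0\}$ and $\Lambda=\lceil\log T\rceil$. We assume
$$\Lambda^{3000}\le k\le T/\Lambda^{3000},\tag{1}$$
and that $T$ exceeds an absolute constant. A probability is *negligible* if it is $e^{-\Omega(\Lambda^2)}$. Fix $c=10^{-2}$, $\gamma=10^{-6}$, and a large constant $A$ chosen in Appendix E.4. The letter $C$ without a subscript denotes absolute constants independent of $A$.

**Scales.** Let $M$ be the least integer with $4^M\ge\Lambda^{110}$, and set
$$g=\sqrt{kT}/\gamma,\quad g_m=4^mg,\quad G_m=Ag_m,\quad D_p=\Lambda^pg_M,$$
$$L=\Lambda^{100},\quad P=\Lambda^{2000},\quad N=\Lambda^2,\quad K=\lceil 4Nk/P\rceil .$$
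For *levels* $0\le m\le M$ and *stages* $q\ge0$, define sampling rates and thresholds by
$$r_{m,0}=\frac{\gamma8^{-m}}k\ \ (m<M),\qquad r_{M,0}=r_{\rm b}=\frac{\Lambda^216^{-M}}k,\qquad r_{\rm f}=\frac{64^M}k,$$
$$r_{m,q}=\min\{8^qr_{m,0},r_{\rm f}\},\qquad \theta_{m,q}=2^{-q}g_m .$$
The *final stage* $q_m$ is the first stage with rate $r_{\rm f}$. The smallest rate is $r_{\rm b}$. With a rate $r_a$ we associate
$$\beta_a=\sqrt{T/(Lr_a)},\qquad e_a=\Lambda\beta_a,\qquad h_a=\Lambda^2\beta_a,$$
and we write $H=h_{\rm b}$. Substitution gives the following facts.

- **(P1)** $1/r_a\le\beta_a/\Lambda$, $\ 1/r_{\rm b}\le g$, $\ h_{\rm f}\ge1$, $\ D_7\le T$, and $2M\le q_m\le 10M/3+1$.
- **(P2)** $\Lambda h_{m,0}\le g_m$, $\ Lh_{\rm f}\le g$, and $Le_{\rm f}\le\theta_{m,q}/2$ for $q<q_m$.
- **(P3)** For each $m$, either $h_{m,0}\le g$ or $g_m\ge\Lambda H$.
- **(P4)** $\Lambda\, kr_{\rm b}\,LD_7\le g$.
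- **(P5)** For $q<q_m$, the ratio $T/(r_{m,q}\theta_{m,q}^2)$ equals $\gamma2^{-m-q}$ if $m<M$, and is at most $\gamma/\Lambda^2$ if $m=M$.

For (P3), note that $H=\gamma\Lambda^{-49}g_M$. Thus $g_m<\Lambda H$ implies $4^m\le\Lambda^{62}$, and then $h_{m,0}\le\Lambda^{-48}8^{m/2}g\le g$.

**Blocks.** We split the rounds into $L$ blocks, each of length at most $2T/L$. Time restarts at $0$ in each block. A quantity $Z(t)$ is computed after round $t$ of the current block, and $Z[n]$ is its value at the end of block $n$.

**Concentration.** We use Freedman's inequality [9]. If a martingale starts at $0$, has increments bounded by $u$, and has total conditional variance at most $v$, then its absolute value ever reaches $z$ with probability at most $2\exp(-z^2/(2v+2uz/3))$.

## 3 Estimating rewards at several accuracies

This section defines the estimates used by the rule.

### 3.1 Streams and labels

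Draw disjoint sets $V_0,V,W\subseteq[k]$, each of size $P$, uniformly at random. Arms in $V_0\cup V$ are *reserved*, and the others are *ordinary*.

A *stream* $a$ estimates the reward of one arm by sampling it at rate $r_a$.

- Every arm has a *base stream* of rate $r_{\rm b}$.
- Every arm in $V\cup W$ has a *reference stream* of rate $r_{\rm f}$.
- Every ordinary arm $j$ has *test streams* $(j,m,q)$ of rate $r_{m,q}$, for $m\le M$ and $q\le q_m$. The stream $(j,M,0)$ is its base stream. The other test streams are called *fine*.

Base and reference streams are always open. Section 4 specifies when fine streams are open. They can open only at the start of a block.

Let $\bar l$ be the least integer with $2^{\bar l}D_7\ge T$. Each round draws one of the following *labels*.

- The base label $(j,l)$ has probability $2^{-l}r_{\rm b}$, for $j\in[k]$ and $0\le l\le\bar l$.
- Each reference stream has probability $r_{\rm f}$.
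- The labels of level $m$ have total probability $\chi_m=4kr_{m,0}$. Each open fine stream $a$ of level $m$ has probability $r_a$, and the remainder goes to the label $\mathsf{idle}_m$.
- The label $\mathsf{main}$ has all the remaining probability.

If the open fine streams of a level would ever have total rate above $\chi_m/2$, we close all fine streams permanently. By Lemma 3, this has negligible probability.

### 3.2 Estimates

Each open stream $a$ of arm $j$ keeps a click estimate $C_a$, which starts at $0$ in each block. Put
$$X_a=b_jC_a,\qquad \overline X_a=b_j(C_a+e_a),\qquad \underline X_a=b_j(C_a-e_a)_+ .$$
Let $U_j$ be $\underline X_a$ for the base stream of $j$. Write $\max U$ for the maximum over all arms, and define
$$y_j=\max\Big\{\max_{v\in V_0}U_v,\ \max U-D_1\Big\}-U_j .$$

Let $w(y)$ equal $1$ for $y\le D_4$, equal $0$ for $y\ge2D_4$, and be linear in between. Let $(\omega_l)_{l\le\bar l}$ be the piecewise linear partition of unity with nodes $2^lD_7$. In particular, $\omega_0=1$ below the first node and $\omega_{\bar l}=1$ above the last.

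In round $t$, evaluate $w$ and $\omega_l$ at $y_j(t-1)$, and set
$$\hat\omega=\sum_l \omega_l\,\frac{\mathbb 1[\text{label}=(j,l)]}{2^{-l}r_{\rm b}} .$$
The base stream of $j$ adds $\rho_{t,j}\hat\omega$ to its estimate. Every other open stream $a$ of $j$ adds
$$\rho_{t,j}\big(w\,\mathbb 1[\text{label}=a]/r_a+(1-w)\hat\omega\big).$$
For the analysis, let $\tilde C_j$ accumulate $\rho_{t,j}(w+(1-w)\hat\omega)$, and put $R_j=b_j\tilde C_j$. All these increments are nonnegative and have conditional mean $\rho_{t,j}$. The increment of $X_a-R_j$ is
$$b_j\rho_{t,j}\,w\,(I_a/r_a-1),\tag{2}$$
where $I_a$ indicates the label $a$, or the label $(j,0)$ if $a$ is a base stream. Let $E_a$ be the sum of (2) over all rounds so far in which $a$ was open, across blocks.

We analyze the *ideal run*, in which the click of the labelled arm is revealed whichever arm is played. The actual rule counts an unobserved click as zero. Lemma 5 shows that the two play the same arms.

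To compare $b$ with $b'$, where only the bid of $i$ is raised, by $\delta>0$, we use *coupled runs*. Primes refer to the second run. The two runs share the random sets, the base, reference and main labels, and the level of every other label. Within level $m$, each fine stream open in either run gets its own event of probability $r_a$. On that event, a run in which the stream is closed draws $\mathsf{idle}_m$.

For $v\in V$, let $X_v$ refer to its reference stream. Let $\mathrm{top}_v$ denote the $N$-th largest value over $v\in V$, and define the *reference reward* $\lambda=\mathrm{top}_vX_v$. Let $Q$ be the $K$-th largest $R_j$ outside $V_0$. Let $U^\circ$ be the version of $U$ computed from the same base labels with $V_0=\emptyset$. It is independent of the three random sets.

**Lemma 2.** *Except with negligible probability, the following hold at all times.*

- **(G1)** $|C_a-\tilde C_j|\le e_a$ *for each open stream $a$ of $j$, and* $|U_j-U_j^\circ|\le e_{\rm b}$.
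- **(G2)** $Q-e_{\rm f}\le\lambda\le\max_{W}R+e_{\rm f}$, *and* $\lambda\le\max_{V_0}U+H$.
- **(G3)** $\mathrm{top}_v\max_{s\le t}(R_v-R_j)(s)\le\max_{u\in W}\max_{s\le t}(R_u-R_j)(s)$ *for every $j$.*
- **(G4)** *In coupled runs, $|C_a'-C_a|\le\Delta^-/\Lambda$ for each stream open in both. Here $\Delta^-=\delta(C'_{a_i}-e_{\rm b})_+$, and $a_i$ is the base stream of $i$.*

The proof is in Appendix B.

## 4 A monotone exploration schedule

This section decides which fine streams are open. For a test stream $a$ of $j$, define
$$\Gamma_j(t)=\max_{s\le t}\big(\max_{V_0}U-U_j\big)(s),$$
$$\mathrm{dip}_a(t)=\max\Big\{\mathrm{top}_v\max_{s\le t}(X_v-X_a)(s),\ \Gamma_j(t)-D_1\Big\},$$
$$\sigma_a=X_a-\lambda-4\,\mathrm{dip}_a-8h_a .$$

Arm $j$ is *out* once $\Gamma_j\ge D_2$. The block becomes *void* at the first time that some arm satisfies
$$U_j\ge\max_{V_0}U+D_1.\tag{3}$$
Both states last until the block ends. The *signal* $\sigma_a(t)$ *counts* if $a$ was open in round $t$, its arm is not out, and the block did not become void before $t$. Let $\Sigma_m(t)$ be the maximum of $0$ and the counted signals of levels at least $m$.

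An arm that is *promoted to level $m$* is permanently *protected* at all levels up to $m$. Its streams at those levels never close again, and the closed ones open in the next block.

Initially, all stage-$0$ streams are open. The arms of $W$ start out protected at every level, with all their streams open. After each round we apply the following rules in order.

- **R1 (promotion).** A counted signal $\sigma_{(j,m,q)}\ge0$ promotes $j$ to level $m$. When the block becomes void, the lowest-indexed ordinary arm satisfying (3), if there is one, is promoted to level $M$.
- **R2 (testing, at the end of a block).** Suppose $j$ is unprotected at level $m$, and $a=(j,m,q)$ is its highest open stage there. Consider windows of consecutive blocks ending now, in which $a$ was open, $j$ was never out, and no block was void. If some window has $\sum_n(X_a[n]-\lambda[n])\ge\theta_{m,q}$, stage $q+1$ opens. If $q+1=q_m$, then $j$ is promoted to level $m$.
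- **R3 (stopping).** A level $m<M$ stops permanently when a block becomes void. It also stops permanently at time $t$ of block $n$ if $\sum_{n'<n}\Sigma_m[n']+\Sigma_m(t)\ge G_m$.
- **R4 (closing).** Suppose $m<M$ and $j$ is unprotected at level $m$, and let $a=(j,m,0)$. All streams of $j$ at level $m$ close if the level has stopped, or $\mathrm{dip}_a\ge G_m$, or some window of completed blocks has $\sum_n(X_a[n]-\lambda[n])\le-G_m$.

Since $\Sigma_m\ge\Sigma_{m+1}$ and $G_m<G_{m+1}$, lower levels stop no later than higher ones.

**Lemma 3.** *Except with negligible probability, at most $k\,256^{-q}$ arms reach stage $q$ of any level through R2, and at most $k\Lambda^{-870}$ arms are ever protected. Consequently, the protected streams have total rate at most $kr_{\rm b}/2$, and the open fine streams of level $m$ have total rate at most $\chi_m/2$.*

**Lemma 4.** *Consider coupled runs satisfying Lemmas 2 and 3, and suppose that $i$ is ordinary. At all times, each stream of $i$ that is open under $b$ is open under $b'$. Each stream of another arm that is open under $b'$ is open under $b$.*

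Both lemmas are proved in Appendix C.

## 5 Allocation rule and regret upper bound

### 5.1 Scores

In each block, every stream draws an independent exponential offset $\zeta_a$ of mean $\beta_a$. Coupled runs share these offsets. Let $d_a=20/(r_a\beta_a)$, and define
$$B_a(t)=\overline X_a(t)-(t+1)d_a+\zeta_a,$$
$$\Pi(t)=c\max_{s\le t}\big(\max U-\max_{j\text{ ordinary}}U_j-D_3\big)_+(s).$$
Put $\Pi_a=\Pi$ for fine streams and $\Pi_a=0$ for base streams. This penalty makes the fine streams irrelevant when a reserved arm is far ahead.

Let $\mu$ be the maximum of $\underline X_a-3h_a$ over the reference streams of $W$ and the base streams of ordinary arms. For a test stream $a$, define
$$Y_a=B_a-\zeta_a-\mu,$$
$$\Omega_a(t)=c\min\Big\{2D_2,\ \max_{s\le t}(-Y_a(s)-h_a)_+\Big\},\qquad z_a(t)=\max_{s\le t}(Y_a+\Omega_a)_+(s).$$
The terms $\Omega_a$ and $z_a$ will let the rule keep part of the profit from a temporary fall or rise of an arm.

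The label of round $t+1$ selects a *score system*. The rule plays the arm whose stream has the highest score at time $t$. We call that stream the *leader*.

- **Base label $(j,l)$.** All base streams compete with scores $B_a$, and the base stream of $j$ gets an extra $4\cdot2^lD_7+(2^l-1)\zeta_a$. If $l=\bar l$, we simply play $j$. A reference label of $j$ uses the system of $(j,0)$.
- **Label of level $m$.** Base streams of reserved arms have score $B_a-D_6$. Open test streams of level at least $m$ have score
$$B_a-4\min\{\mathrm{dip}_a,2D_2\}-9h_a-\Pi_a .$$
If the label is a stream of $j$, the base stream of $j$ also gets the *boost* $(D_5-\Pi)_+$.
- **Label $\mathsf{main}$.** Base streams of reserved arms have score $B_a-D_6$. All open test streams have score
$$B_a+\Omega_a-cz_a-h_a-\Pi_a .$$

### 5.2 Guarantees

The *good event* consists of the conclusions of Lemmas 2 and 3, together with $\zeta_a\le h_a/100$ for all offsets. Its complement has negligible probability.

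**Lemma 5.** *On the good event, the actual rule and the ideal run play the same arms.*

**Theorem 6.** *Raising $b_i$ lowers the probability of playing $i$ in any round by at most $T^{-4}$.*

**Theorem 7.** *The rule has regret $O(\sqrt{kT})$.*

Lemma 5 and Theorem 6 are proved in Appendix D, and Theorem 7 in Appendix E. A small modification makes the rule exactly monotone.

**Theorem 8.** *Under (1), there is a monotone allocation rule with $\mathrm{Reg}_T=O(\sqrt{kT})$ for all bids and clicks, where the constant is absolute. Every rule has worst-case regret $\Omega(\sqrt{kT})$.*

*Proof.* Round all bids down to multiples of $1/T$. With probability $1-1/T$, run the rule above. Otherwise, in every round play $j$ with probability $(1+b_j-\bar b)/k$, where $\bar b$ is the mean rounded bid. These changes add at most $2$ to the regret.

If the rounded bid of $i$ increases, the second branch adds at least $1/(2kT^2)>T^{-4}$ to its probability in each round. By Theorem 6, the mixture is monotone. The lower bound is that of [1], with all bids equal to $1$. ∎

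For $k<\Lambda^{3000}$ we can use the rule of [16] instead. Hence regret $O(\sqrt{kT\log\log T})$ is achievable for every $k\le T/\Lambda^{3000}$.

## 6 Case study: Truthful pay-per-click auctions

We use the transformation of [3, Section 4]. Given an ex-post monotone rule and $\nu\in(0,1)$, it produces a mechanism with three properties:

- It is truthful in expectation over its own randomness, for every click realization.
- It is individually rational for every realization.
- It calls the rule once and reproduces its allocation with probability at least $1-k\nu$.

Taking $\nu=1/(kT)$ adds at most $1$ to the regret.

**Corollary 9.** *Under (1), for values per click in $(0,1)$, there is an ex-post truthful and individually rational auction with welfare regret $O(\sqrt{kT})$ against adversarial clicks.*

As with other uses of this transformation, realized payments may include large rebates.

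## 7 Conclusion and future work

We showed that monotonicity costs only a constant factor in adversarial regret throughout the range (1). The restriction comes from our use of estimates that must be accurate with overwhelming probability in every block. It remains open whether $O(\sqrt{kT})$ is achievable for all $2\le k\le T$, and whether a rule with practical constants achieves it.

## A Additional related work

**Truthful bandits.** Deterministic truthful mechanisms are subject to $\Omega(T^{2/3})$ lower bounds [4, 7]. For stochastic clicks, [3] avoids these bounds with randomized payments and a monotone elimination rule. The closest result to ours is [16], which has the advantage of applying to every $k$. Our proof of Theorem 8 does not use it.

**Techniques.** Several of our ingredients have well-known precedents.

- Testing fewer arms with more samples at each stage removes $\log k$ in stochastic best-arm identification [8, 17].
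- The window tests in R2 and R4 are CUSUM tests [14].
- Using a random sample of bidders to set thresholds for the others comes from random sampling auctions [10].
- The score systems follow a perturbed leader [11], with a negative drift in the spirit of second-order corrections [5].
- Securing a fraction of a running maximum is studied in [6].
- Repairing an approximate incentive guarantee by mixing in a strict one appears in [13].

## B Proof for the estimates (Lemma 2, Section 3)

All union bounds below are over polynomially many events. The first part of (G1) follows from the form (2) of the errors, (P1), and Freedman's inequality.

**Sensitivity.** Compare two runs with coupled labels, and let $\psi_t=\max_{s\le t}\|y'(s)-y(s)\|_\infty$. For a fixed label, the increment of $C_a$ is $C/(D_4r_{\rm b})$-Lipschitz in $y_j$. Indeed, $2^l\omega_l$ is $2/D_7$-Lipschitz, and $\omega_0=1$ wherever $w>0$. On the label $a$ itself, the Lipschitz constant is $1/(D_4r_a)$. The base labels of $j$ have total probability at most $2r_{\rm b}$.

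Divide the increment of $C_a'-C_a$ in round $t$ by $\psi_{t-1}$, with $0/0=0$. The resulting martingale $Z$ has increments at most $C/(D_4r_{\rm b})$ and total variance at most $C\beta_{\rm b}^2/D_4^2$. Except with negligible probability, $|Z|\le\varepsilon/2$ throughout, where $\varepsilon=e_{\rm b}/D_4\le1/(4\Lambda)$. Since $\psi$ is nondecreasing, summation by parts gives
$$|C_a'(t)-C_a(t)|\le\varepsilon\psi_{t-1}.$$

If the runs differ in $b_i$, then $\psi_t\le2\Delta^-(t)+2\varepsilon\psi_{t-1}$. Hence $\psi_t\le4\Delta^-(t)$, which proves (G4). If they differ by replacing $V_0$ with $\emptyset$, then $\psi_t\le D_1+2\varepsilon\psi_{t-1}$. Hence $\psi_t\le2D_1$, which proves the second part of (G1).

**Sampling.** The rewards $R$ depend only on $V_0$ and the base labels. Condition on these. A fixed set of $K$ arms outside $V_0$ contains at least $4N$ members of $V$ in expectation. By the Chernoff bound for sampling without replacement,
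$$\text{such a set contains at least }N\text{ members of }V,\text{ except with negligible probability.}\tag{4}$$
This gives $\lambda\ge Q-e_{\rm f}$.

For any fixed ordering of the arms, the first $N$ members of $V\cup W$ all lie in $V$ with probability at most $2^{-N}$. This gives $\lambda\le\max_WR+e_{\rm f}$ and (G3). The same argument for $V\cup V_0$, ordered by $U^\circ(t)$, gives $\lambda\le\max_{V_0}U+5e_{\rm b}\le\max_{V_0}U+H$. ∎

## C Proofs for the exploration schedule (Section 4)

### C.1 Proof of Lemma 3

**Tests.** We use induction on $q$. Write $n=k\,256^{-q}$, $r=r_{m,q}$ and $\theta=\theta_{m,q}$.

At most $LK$ ordinary arms have $R_j>Q$ at the end of some block. Every other ordinary arm has $R_j-\lambda\le e_{\rm f}$ at the end of every block. By (P2), such an arm can pass stage $q$ only if $|E_a|$ reaches $\theta/4$.

Consider the first $\lfloor n\rfloor$ arms to reach this stage, and freeze each $E_a$ when $|E_a|$ reaches $\theta/4$. By (2), the increment of $\sum_aE_a^2$ has conditional mean at most $n/r$. Its centered version is $\sum_ac_a(I_a-r)$, with predictable coefficients $|c_a|\le2\theta/r$. Here we used $1/r\le\theta$, which follows from (P5).

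The $I_a$ are mutually exclusive. The centered increment is therefore bounded by $4\theta^2$ and has variance at most $4n\theta^2/r$. Freedman's inequality and (P5) give
$$\sum_aE_a^2\le2nT/r+C\Lambda^2\theta^2\le(2\gamma n+C\Lambda^2)\theta^2 .$$
So at most $32\gamma n+C\Lambda^2+LK$ arms pass. This is at most $n/256$, because $n\ge k\Lambda^{-1500}$ by (P1).

**Signals.** Fix a block, and suppose that $\sigma_a(t)\ge0$ for a stream of $j$. By (G1) and (G2),
$$(R_j-Q)(t)\ge h_{\rm f}+4\,\mathrm{top}_v\max_{s\le t}(R_v-R_j)(s).$$
Choose a power of two $z$ with $z\le(R_j-Q)(t)<2z$. There are $O(\Lambda)$ possible values of $z$. Let $F$ consist of the first $K$ arms outside $V_0$ to reach $R-Q\ge z$, or of all such arms if there are fewer. The set $F$ does not depend on $V$.

Suppose $j\notin F$. Then $|F|=K$. By (4), we can fix $N$ arms $v\in F\cap V$, which reach $R-Q\ge z$ at times $t_v\le t$. Fewer than $N$ members of $V$ have led $j$ by $z/2$ up to time $t$. Hence $R_j(t_v)>Q(t_v)$ at one of these $N$ times. So at most $(N+1)K$ arms are promoted by signals for each block and each $z$.

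**Total.** The number of protected arms is at most
$$P+L+C\Lambda L(N+1)K+(M+1)k\,256^{-2M}\le k\Lambda^{-870}.$$
All test streams of one arm have total rate at most $3(M+1)r_{\rm f}\le\Lambda^{332}/k$, while $kr_{\rm b}\ge\Lambda^{-219}$. This bounds the rate of the protected streams. The unprotected streams of level $m$ have total rate at most $kr_{m,0}\sum_q32^{-q}$. The last claim follows. ∎

### C.2 Proof of Lemma 4

**Data within a block.** Until either run becomes void, $y_j=\max_{V_0}U-U_j$ for all $j$. Hence, up to and including that time, $\lambda$ and the estimates of all arms other than $i$ agree in the two runs.

By (G4), $U_i'\ge U_i$, and so $\Gamma_i'\le\Gamma_i$. While $i$ is not out under $b$, its weights satisfy $w=\omega_0=1$ in both runs. Its common streams then have
$$C_a'=C_a,\qquad X_a'\ge X_a,\qquad \mathrm{dip}_a'\le\mathrm{dip}_a,\qquad\sigma_a'\ge\sigma_a.\tag{5}$$
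Once $i$ is out under $b$, its signals do not count in that run, it passes no test in the block, and its unprotected streams below level $M$ are closed.

It follows that the block becomes void no later under $b'$. If it does so strictly earlier, then $i$ is the only arm satisfying (3), and $i$ is promoted to level $M$. If the times are equal, the arm promoted on account of (3) under $b'$ is either $i$ or the arm promoted under $b$.

**Induction.** We maintain three invariants.

1. Every level stopped under $b$ is stopped under $b'$. At any level stopped only under $b'$, arm $i$ is protected under $b'$.
2. The open streams and protected levels of $i$ under $b'$ contain those under $b$.
3. For $j\ne i$, the reverse containments hold. If a level $m<M$ is still running under $b'$, they are equalities at all levels at least $m$.

We first treat R1 and R2. Let $j\ne i$. A signal or window of $j$ that counts under $b'$ also counts under $b$, with the same value. So any promotion or stage that $j$ reaches under $b'$ is also reached under $b$. If level $m$ is running under $b'$ and no block has become void, the converse also holds at levels at least $m$.

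For arm $i$, there are two cases. If it is protected at level $M$ under $b'$, there is nothing to prove. Otherwise the void times have agreed so far, and (5) shows that every promotion or stage reached under $b$ is reached under $b'$.

Next consider R3 at a level $m$ that is running under $b'$. Void blocks were handled above. In their absence, the other arms contribute the same signals in both runs, and $i$ contributes at least as much under $b'$. So the sum in R3 is at least as large under $b'$. If it is strictly larger, then $i$ has had a positive counted signal of level at least $m$, and $i$ is protected there. This proves invariant 1.

Finally consider R4. If it closes a stream of $j\ne i$ under $b$, then $j$ is unprotected at that level in both runs. Under $b'$, the level has either stopped or has the same data, so the stream is closed there too. If R4 closes a stream of $i$ under $b'$, then $i$ is unprotected at that level in both runs. By invariant 1 and (5), the stream is also closed under $b$. ∎

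## D Proofs for monotonicity (Lemma 5 and Theorem 6, Section 5)

We work on the good event. The drift satisfies $(t+1)d_a\le60\beta_a\le h_a/100$, and every test stream has $Y_a\le4H$. Hence, in the main and level systems, the unboosted score $S_a$ of a test stream of $j$ satisfies
$$|S_a+\Pi_a-U_j|\le9D_2.\tag{6}$$

### D.1 Proof of Lemma 5

A base label $(j,l)$ with $l<\bar l$ needs the click of $j$ only if $\max U-U_j\le2^{l+1}D_7+D_1$. In that case $j$ is played. The same holds for reference labels.

A fine label of $j$ needs the click only if $\max U-U_j\le2D_4+D_1$. By (6), $j$ is then played as long as $\Pi\le D_5/2$.

Suppose $\Pi>D_5/2$. For the rest of the block, each fine stream scores below the base stream of its arm. This remains true if missed clicks make its estimate smaller, since $\Omega_a$ is capped. Moreover, $\Pi>0$ implies that the block is void or every ordinary arm is out, because $D_1+D_2<D_3$. So the fine estimates no longer affect R1–R4 either. ∎

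### D.2 Proof of Theorem 6

It suffices to show the following for coupled runs on the good event: if $i$ is played under $b$ in round $t+1$, then it is played under $b'$.

Write $\partial Z=Z'-Z$ and $\Delta=\delta\tilde C_i'(t)\ge\Delta^-(t)$. For a stream of $i$, let $\Delta_a=\delta(C_a'(t)+e_a)\ge\Delta$. For other streams, let $\Delta_a=\Delta$. By (G4), the common streams satisfy the following at all times $s\le t$.

- For other arms, $X_a$, $\overline X_a$ and $\underline X_a$ change by at most $\Delta/\Lambda$.
- For arm $i$, these quantities decrease by at most $\Delta/\Lambda$. Moreover, $\partial\underline X_a\le2\Delta$, $\ \partial\overline X_a\le2\Delta_a$, and $\partial\overline X_a(t)\ge\Delta_a-\Delta/\Lambda$.

Therefore
$$|\partial\mu|\le2\Delta,\qquad|\partial\Pi|\le4c\Delta,\qquad|\partial\Omega_a|\le4c\Delta_a,\qquad|\partial z_a|\le5\Delta_a .$$
The dips of other arms decrease by at most $2\Delta/\Lambda$. If $i$ is ordinary, its own dips increase by at most $2\Delta/\Lambda$. In any fixed score system, we conclude that
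$$\partial S_a\ge\Delta/2\ \text{ for streams of }i,\qquad\partial S_a\le\Delta/4\ \text{ for all other streams.}\tag{7}$$
This proves the claim for base and reference labels. For the other labels there are two cases.

Suppose $i$ is ordinary. By Lemma 4, passing to $b'$ can only add streams of $i$ and remove streams of other arms. If the two labels differ, the change adds a boost to $i$ or removes a boost from another arm. Together with (7), this proves the claim.

Suppose $i$ is reserved and is played under $b$. By (6), $U_i$ exceeds every ordinary $U_j$ by at least $D_6/2$. By (G4), the same holds under $b'$. Thus $\Pi>D_5$ in both runs, so all boosts vanish and no fine stream can lead. Only base streams matter, and they are open in both runs. Again (7) proves the claim. ∎

## E Proof of the regret bound (Theorem 7, Section 5)

We analyze the ideal run. All estimates are polynomially bounded in $T$, and the offsets have exponential tails. So the complement of the good event contributes $O(1)$ in total to the expectations below. Pathwise inequalities are stated on the good event.

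Let $\star$ be a best arm. Its total reward equals $\mathbb E\sum_nR_\star[n]$.

### E.1 Potentials

Fix a score system. Let $a(t)$ be its leader at time $t$, among the streams available in round $t+1$. At the end of a block, use the streams available in its last round. Define
$$\Xi(t)=S_{a(t)}(t)+d_{a(t)}+\kappa\mathcal M(t),\qquad\kappa=\frac c{1-c}.$$
In the main system, $\mathcal M(t)$ is the maximum of $0$ and of $(S_{a(s)}-\mu)(s)$ over the times $s\le t$ with $\Pi(s)=0$. In the other systems, $\mathcal M=0$.

In the main system, while $\Pi=0$, every open test stream satisfies
$$\mathcal M\ge(1-c)z_a-h_a+\zeta_a .\tag{8}$$
If $z_a>0$, this follows by evaluating $S_a-\mu$ at the time when $z_a$ was attained. If $z_a=0$, the right side is negative.

**Lemma 10.** *Let $\xi\in[0,1]$ be determined by the random sets and the labels before round $t$. Let $j$ be the arm of $a(t-1)$. Then*
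$$\mathbb E\big[\xi\,(\Xi(t)-\Xi(t-1))\big]\le\mathbb E[\xi\,b_j\rho_{t,j}]+T^{-10}.$$

*Proof.* Let $x_a$ be the increment of $X_a$. Put $a^-=a(t-1)$ and $\mathrm{gap}_a=(S_{a^-}-S_a)(t-1)$.

*Step 1: the leader's score.* We show that the new leader $a=a(t)$ satisfies
$$S_a(t)-S_a(t-1)+\kappa(\mathcal M(t)-\mathcal M(t-1))\le x_a-d_a.\tag{9}$$
Outside the main system this is immediate, since penalties only grow and boosts only shrink.

In the main system, we first check that a stream whose $\Omega_a$ has just increased cannot lead. Such a stream has $Y_a+\Omega_a\le-h_a$, and hence $S_a\le\mu-1.9h_a-\Pi_a$. On the other hand, every test stream satisfies
$$S_a\ge\mu+Y_a+(1-c)\Omega_a-c\max_{s\le t}Y_a(s)_+-h_a-\Pi_a.\tag{10}$$
If a base stream attains $\mu$, it has $Y_a\ge2.9H$, so its score is at least $\mu$. If the reference stream of $u\in W$ attains $\mu$, then (10) gives the stream $(u,M,q_M)$ a score of at least $\mu-\Pi$, and gives the base stream of $u$ a score of at least $\mu-1.2H$. In each case the stream whose $\Omega_a$ increased is beaten.

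Next, if $\mathcal M$ increases, then $\Pi=0$, so the leader is ordinary. It satisfies $S_a-\mu\le(1-c)z_a-h_a+\zeta_a$. By (8) at time $t-1$, the increase of $\kappa\mathcal M$ is at most the increase of $cz_a$. This proves (9).

*Step 2: only small increments can take the lead.* Let $u_a=10/r_a$. For the labelled stream in the system $(j,l)$, multiply $u_a$ by $2^l$. We claim that
$$x_a\ge\mathrm{gap}_a\quad\Longrightarrow\quad x_a\le u_a.\tag{11}$$
Let $y$ be the value of $y_j(t-1)$ for the arm of $a$. We always have $x_a\le\max\{1,2y/D_7\}/r_{\rm b}$. There are three cases.

- For a fine stream, either $y\le D_4$ and $x_a\le1/r_a$, or (6) and the definition of $\Pi$ give $\mathrm{gap}_a\ge cy/2$.
- For the labelled stream in the system $(j,l)$, either $y\le5\cdot2^lD_7$ and $x_a\le u_a$, or $\mathrm{gap}_a\ge y/10$.
- For any other base stream, either $y\le D_7$ and $x_a\le1/r_{\rm b}$, or $\mathrm{gap}_a\ge y/2$.

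In each second alternative $\mathrm{gap}_a>x_a$, because $1/r_{\rm b}\le g$. This proves (11).

*Step 3: averaging over the offsets.* By (9) and (11),
$$\Xi(t)-\Xi(t-1)\le x_{a^-}-d_{a^-}+\sum_{a\ne a^-}x_a\mathbb 1[\mathrm{gap}_a\le u_a].$$
In the ideal run, the estimates and the schedule are independent of the offsets. Condition on the past labels, the sets, and all offsets except $\zeta_a$. The exponential law gives
$$\Pr[a\ne a^-,\ \mathrm{gap}_a\le u_a]\le\big(e^{10/(r_a\beta_a)}-1\big)\Pr[a=a^-]\le d_a\Pr[a=a^-].$$
Given the past and the offsets, each $x_a$ has mean at most $1$, and $x_{a^-}$ has mean $b_j\rho_{t,j}$. The sum is therefore cancelled in expectation by $d_{a^-}$. ∎

### E.2 The cost of exploration

Let $\alpha[n]$ and $\alpha^m[n]$ be the increases of $\Xi$ over block $n$ in the systems $\mathsf{main}$ and $\mathsf{idle}_m$. Let $p_0$ be the total probability of base and reference labels. Put $\chi=\sum_m\chi_m$ and $\eta=\chi/(1-p_0)\le c/100$, and define
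$$\ell_n^m=R_\star[n]-(1-\eta)\alpha[n]-\eta\,\alpha^m[n].$$

**Lemma 11.** $\displaystyle\mathrm{Reg}_T\le(1-p_0)\sum_m\frac{\chi_m}\chi\,\mathbb E\sum_n\ell_n^m+O(g).$

*Proof.* By Lemma 10, we may replace the reward of any system by the increments of its potential. The first term is then the regret of the main and level labels, computed as if every level label were idle. It remains to bound three costs.

*Base and reference labels.* In each block, the potential of the system $(j,l)$ increases by at least $R_\star[n]-C2^lD_7$. Summing over $j$, $l<\bar l$ and $n$ costs at most $C\Lambda kr_{\rm b}LD_7$. The reference labels have total probability at most $kr_{\rm b}$, so they cost no more. The labels with $l=\bar l$ cost at most $k2^{-\bar l}r_{\rm b}T\le kr_{\rm b}D_7$. By (P4), the total is $O(g)$.

*Fine streams that are protected or have level $M$.* The boosted and idle potentials always differ by at most $2D_5$. These streams have total rate at most $3kr_{\rm b}$, so they cost at most $Ckr_{\rm b}LD_5=O(g)$.

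*Unprotected streams of level $m<M$.* While such a stream $(j,m,q)$ is open, the block is not void and $\Gamma_j\le D_1+G_m$. So its label plays $j$, and the reward of $j$ equals the increment of $R_j$.

At these times, reserved arms and arms that are out have idle scores below $R_j-2D_2$. Every other stream has $S_a+d_a\le\lambda+\sigma_a$. Since $j$ is unprotected, its signal at level $m$ is negative, which gives $R_j-\lambda\le D_2$. Hence the idle potential satisfies
$$\Xi\le\lambda+\Sigma_m.$$
It starts each block at no less than $-10h_{\rm f}$.

Sum over the blocks in which the stream is open and unprotected, omitting the last one. Neither R3 nor R4 has fired in them, so
$$\sum_n(\alpha^m[n]-R_j[n])\le2G_m+2\max|E_{(j,m,0)}|+10Lh_{\rm f}.$$
In the last block, $\Xi-R_j\le3G_m$ just before the last such round, and by (11) that round adds at most $10/r_{\rm b}$. So the stream costs at most $Cr_{m,q}(G_m+\max|E_{(j,m,0)}|)$.

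By Doob's inequality, $\mathbb E\max|E_{(j,m,0)}|^2\le4g_m^2$. By Lemma 3 and Cauchy–Schwarz, stage $q$ of level $m$ therefore costs at most $Cr_{m,q}\,k\,16^{-q}G_m$ in expectation. This is $O(2^{-m-q}g)$, which sums to $O(g)$. ∎

### E.3 Inequalities for one block

Let $m_0$ be the least level such that $\max|E_{(\star,m,q)}|\le\theta_{m,q}/2$ for all $m\ge m_0$ and $q<q_m$. By Freedman's inequality and (P5), $m_0$ exists except with negligible probability, and $\Pr[m<m_0\le M]\le Ce^{-2^m}$. Hence $\mathbb E[g_{m_0};\,m_0\text{ exists}]=O(g)$.

Call the run *typical* if the following hold.

- The good event holds, $\star$ is ordinary, and $m_0$ exists.
- In each block, the lowest-indexed arm maximizing $\max_s(U_j^\circ-U_\star^\circ)(s)$ is ordinary.

Since $U^\circ$ is independent of the random sets, the run is atypical with probability at most $3(L+1)P/k$. On the good event we always have $\ell_n^m\le2D_6$. So atypical runs contribute $O(L^2PD_6/k)=O(g)$. From now on the run is typical.

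For a block and an ordinary arm $j$, let $\mathrm{lag}_j=\max_s(\mu-R_j)_+(s)$. Call the block *rich* if $\mathrm{lag}_\star\ge D_1/10$. Typicality and (G1) give, at all times,
$$\max U-U_\star\le\mathrm{lag}_\star+4H.\tag{12}$$
In a block that is not rich, it follows that $\Pi=0$ and that $\star$ is never out. It also follows that $\Gamma_j\le\mathrm{lag}_j+D_1$ for all ordinary $j$, since $U_\star\le\mu+3H$.

We have $\mu\ge\max_WR-4h_{\rm f}$. Together with (G3), this gives
$$\mathrm{dip}_a\le\mathrm{lag}_j+5h_a\tag{13}$$
for every test stream $a$ of $j$ in a block that is not rich. For $j=\star$, (13) holds in every block.

Suppose a block that is not rich becomes void. At that time, (12) and (G2) show that the base estimate of $\star$ exceeds $\lambda$ by at least $0.8D_1$. By (13), its signal is positive. Thus:
$$\text{if a block that is not rich becomes void, R1 promotes }\star\text{ to level }M.\tag{14}$$

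**Lemma 12.** *Fix $m$ and a block $n$. Let $a$ be a test stream of $\star$, of level at least $m$, that is open in every round of the block.*

1. *If the block is rich, then $\ell_n^m\le-cD_1/40$. Otherwise, $\ell_n^m\le Ch_a-\frac c2\mathrm{lag}_\star$.*
2. *If the block is neither rich nor void, then $\ell_n^m\le R_\star[n]-\lambda[n]-\Sigma_m[n]+Ch_{\rm f}$.*
3. *If the block is neither rich nor void, and $\sigma_a<0$ throughout, then $\ell_n^m\le Ch_a-\frac c{30}\big(\mathrm{lag}_\star+\max_t\Sigma_m(t)\big)$.*

*Proof.* The main potential starts at no more than $3\kappa h_{\rm f}$, and the idle potential at no more than $0$. Let $a'$ be any test stream of level at least $m$ that is open throughout the block. If $\Pi=0$, then (8) gives
$$\alpha[n]\ge X_{a'}+\Omega_{a'}-2h_{a'},\qquad\alpha^m[n]\ge X_{a'}-4\min\{\mathrm{dip}_{a'},2D_2\}-10h_{a'},\tag{15}$$
with all terms evaluated at the end of the block. For the arm $j$ of $a'$, we also have $\Omega_{a'}\ge c\min\{\mathrm{lag}_j,2D_2\}-h_{a'}$. Using (13) and $\eta\le c/100$, we obtain, in a block that is not rich,
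$$(1-\eta)\alpha[n]+\eta\alpha^m[n]\ge R_j[n]+\tfrac c2\min\{\mathrm{lag}_j,2D_2\}-Ch_{a'}.\tag{16}$$
In a rich block, (16) still holds for the base stream of $\star$: use (10) in place of the first inequality in (15). This proves part 1.

For part 2, suppose first that $\Sigma_m[n]=0$. By (G2), some $u\in W$ has $R_u[n]\ge\lambda[n]-e_{\rm f}$, and we apply (16) to $(u,M,q_M)$. Otherwise $\Sigma_m[n]=\sigma_{a'}[n]$ for some $a'$. Then (15) gives
$$\alpha[n]\ge\lambda[n]+\Sigma_m[n]+6h_{a'},\qquad\alpha^m[n]\ge\lambda[n]+\Sigma_m[n]-2h_{a'},$$
and part 2 follows.

For part 3, the negative signal and (13) give $R_\star-\lambda\le4\,\mathrm{lag}_\star+Ch_a$ at all times. Since $\lambda\le\mu+5h_{\rm f}$, we get
$$Y_a\le4\,\mathrm{lag}_\star+Ch_a,\qquad\mu-\lambda\le5\,\mathrm{lag}_\star+Ch_a .$$
Suppose $\Sigma_m(t)=\sigma_{a'}(t)>0$. Then $a'$ is protected and stays open, so (8) gives $\kappa\mathcal M\ge c(\Sigma_m+\lambda-\mu)(t)$. Combining this with (10) for $a$ yields
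$$\alpha[n]\ge R_\star[n]+c\big(\Sigma_m(t)-9\,\mathrm{lag}_\star\big)-Ch_a .$$
This also holds if $\Sigma_m(t)=0$. By (15), we have in addition $\alpha[n]\ge R_\star[n]+c\,\mathrm{lag}_\star-Ch_a$. Average these two bounds with weights $1/11$ and $10/11$. Combining the result with $\alpha^m[n]\ge R_\star[n]-4\,\mathrm{lag}_\star-Ch_a$ proves part 3. ∎

### E.4 Summing over the blocks

**Lemma 13.** *If $A$ is a sufficiently large absolute constant, every typical run satisfies $\sum_n\ell_n^m\le Cg_{m_1}$, where $m_1=\max\{m,m_0\}$.*

*Proof.* Let $n_\star$ be the block in which $\star$ is first promoted to a level at least $m_1$. Take $n_\star=0$ if $\star\in W$, and $n_\star=L+1$ if there is no such block. Let $p\ge m_1$ be the least level such that the stage-$0$ streams of $\star$ at all levels at least $p$ are open at the start of block $n_\star$. For $n_\star=0$ take $p=m_1$, and for $n_\star=L+1$ use the state at the end of the run.

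*Blocks after $n_\star$.* The stream $(\star,m,q_m)$ is open. By part 1 of Lemma 12, these blocks contribute at most $CLh_{\rm f}\le Cg$.

*Block $n_\star$.* We show that $\ell^m_{n_\star}\le Cg_p$. We may assume that the block is not rich. Let $p'\ge p$ be the least level whose stage-$0$ stream of $\star$ is open in every round of the block. If $p'\le p+1$ or $h_{p',0}\le g$, part 1 proves the claim. Otherwise $g_{p'}\ge\Lambda H$ by (P3).

Consider the time $t$ at which level $p'-1$ of $\star$ closes, and put $G=G_{p'-1}$. At that time $\star$ is unprotected at this level. So the block is not void, by (14), and the base signal of $\star$ is negative. The closing has two possible causes.

- If the dip reached $G$, then $\mathrm{lag}_\star\ge G-5H$ by (13).
- Otherwise R3 stopped the level. Earlier blocks contributed less than $G_p\le G/4$ to its sum, because level $p$ was running at the start of the block. Hence $\Sigma_{p'-1}(t)\ge G/2$, which implies $\mu\ge\lambda+G/2-CH$. The negative base signal gives $R_\star\le\lambda+4\,\mathrm{lag}_\star+CH$. Therefore $\mathrm{lag}_\star\ge G/10-CH$.

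In both cases, part 1 applied to the base stream gives $\ell^m_{n_\star}\le0$.

*Blocks before $n_\star$.* Let $J$ be an interval of such blocks, none of them rich. By (14), none is void. The stream $(\star,p,0)$ is open throughout $J$, and its signal is negative.

At most $q_p\le\Lambda$ blocks of $J$ end with $\star$ passing a stage of level $p$. Bound these blocks by part 3 and (P2). They cut $J$ into intervals on which the highest open stage $q$ is constant, with a different $q$ for each interval. On such an interval R2 does not fire and $p\ge m_0$, so $\sum_n(R_\star[n]-\lambda[n])\le2\theta_{p,q}$. Part 2 now gives
$$\sum_{n\in J}\ell_n^m\le Cg_p-\frac c{30}\sum_{n\in J}\Sigma_m[n].\tag{17}$$

Suppose that $z\ge1$ rich blocks precede $n_\star$. Then the total over all blocks is at most $C(z+1)g_M-zcD_1/40\le0$. If no rich block precedes $n_\star$ and $p=m_1$, the lemma follows from (17).

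In the remaining case, level $p-1\ge m_1$ of $\star$ was closed in some block $n_0<n_\star$. This block is not void, so there are three possible causes.

- *The sum in R3 reached $G_{p-1}$.* Apply part 3 to $n_0$, and (17) on both sides of it. Since $\Sigma_m\ge\Sigma_{p-1}$, this gains $cG_{p-1}/30$.
- *The dip reached $G_{p-1}$.* The same argument and (13) gain $cG_{p-1}/30-Cg_p$.
- *A window had sum at most $-G_{p-1}$.* Apply part 2 on that window, and (17) on both sides of it. Since $p-1\ge m_0$, this gains $G_{p-1}-Cg_p$.

In every case,
$$\sum_n\ell_n^m\le Cg_p-\frac{cA}{120}\,g_p .$$
The constant $C$ does not depend on $A$, so the right side is negative for large $A$. ∎

Finally, $\chi_m/\chi\le8^{-m}$. Lemmas 11 and 13 give
$$\mathrm{Reg}_T\le C\sum_{m=0}^M8^{-m}\big(4^mg+O(g)\big)+O(g)=O(\sqrt{kT}),$$
which proves Theorem 7. ∎
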